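# A Short Complexity Proof for Mehrotra-Type Algorithms with a Postponed Barrier Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salahi and Terlaky proposed two feasible Mehrotra-type predictor-corrector algorithms for linear optimization, in which a target step size is fixed first and the barrier parameter is optimized afterwards. We give one short proof of both of their iteration bounds. For a starting point in the neighborhood $\mathcal N_\infty^-(\gamma)$ with $0<\gamma\le 0.68$, and for the target step sizes $\gamma^2/n^2$ and $\gamma^2/n$, the algorithms stop within $\lceil 8\gamma^{-2}n^2L\rceil$ and $\lceil 8\gamma^{-2}nL\rceil$ iterations, respectively, where $L=\log((x^0)^Ts^0/\epsilon)$. The proof treats the squared norm of the second order term as a variance and tests a single value of the barrier parameter. Its only numerical step is the evaluation of one quadratic at one point. The whole original parameter range is covered, and for the second algorithm the range is slightly enlarged.

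**Keywords:** Linear Optimization, Interior-Point Method, Mehrotra-Type Algorithm, Iteration Complexity, Variance Inequality.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

We are concerned with the *Linear Optimization* (LO) problem

$$(P)\qquad \min\{c^Tx : Ax=b,\ x\ge 0\}$$

and its dual

$$(D)\qquad \max\{b^Ty : A^Ty+s=c,\ s\ge 0\},$$

where $A\in R^{m\times n}$ has full row rank. A feasible primal-dual *interior-point method* (IPM) maintains a feasible triple $(x,y,s)$ with $x,s>0$ and drives $\mu_g=x^Ts/n$ to zero. Each search direction is the unique solution of a system

$$\begin{aligned} A\Delta x&=0,\\ A^T\Delta y+\Delta s&=0,\\ s\Delta x+x\Delta s&=h,\end{aligned}\tag{1}$$

where products of vectors are componentwise.

A Mehrotra-type algorithm [2] solves (1) twice per iteration. The predictor, or *affine scaling*, direction $(\Delta x^a,\Delta y^a,\Delta s^a)$ corresponds to $h=-xs$. The step is taken along the corrector direction $(\Delta x,\Delta y,\Delta s)$, which corresponds to

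$$h=\mu e-xs-\theta\,\Delta x^a\Delta s^a.\tag{2}$$

Here $e$ is the vector of ones, $\mu$ is the barrier parameter, and $\theta\in[0,1]$ is a damping factor. Mehrotra takes $\theta=1$ and chooses $\mu$ by a heuristic.

Polynomial variants of this method were given by Zhang and Zhang [7], and by Salahi, Peng and Terlaky [3], whose safeguard falls back on a fixed multiple of $\mu_g$. Salahi and Terlaky [4] removed the safeguard. They prescribe a step size and then take the smallest $\mu$ for which that step stays in a wide neighborhood of the central path. Their main results, Theorems 2.6 and 3.6 of [4], give $O(n^2\log\frac n\epsilon)$ iterations for $\theta=1$, and $O(n\log\frac n\epsilon)$ iterations when $\theta$ is the maximum predictor step size. For a different algorithm, Yang [6] later optimized the barrier parameter and the step size together.

The analysis in [4] is carried out separately for the two algorithms. Each time, it estimates $\|\Delta x\Delta s\|$ as in [3], by splitting the indices according to the sign of $\Delta x_i^a\Delta s_i^a$. It then solves a quadratic inequality in $\mu$ by radicals. The two discriminants have nine and ten terms, and locating the roots requires several polynomial inequalities in $(\gamma,n)$ or in $\gamma$ and the predictor step size.

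We avoid these steps by two observations. First, the ratios $\Delta x_i^a\Delta s_i^a/(x_is_i)$ have mean zero under the weights $x_is_i$. The one-line variance argument of Bhatia and Davis [1] therefore bounds the second order term for both algorithms at once. Second, since the algorithms minimize $\mu$, one admissible value is enough, and $\mu=\frac78\mu_g$ serves in both cases.

Working with a fixed multiple of $\mu_g$ is standard in long-step analysis; see [5, Chapter 5] and [3]. The componentwise bounds on $\Delta x^a\Delta s^a$ that we use also appear in [3, 4]. Our contribution is the shorter route from these bounds to the two theorems. Everything needed is proved below.

Section 2 contains the common argument and the bound for the first algorithm. Section 3 deduces the bound for the second, and Section 4 has some closing remarks. A standard three-line lemma on system (1) is proved in the Appendix.

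**Some Notations:**

- $\mathcal F=\{(x,y,s): Ax=b,\ A^Ty+s=c,\ x\ge0,\ s\ge0\}$.
- $z=xs$ and $w=\Delta x^a\Delta s^a$.
- $\kappa=\max_i(-w_i/z_i)$.
- $\|u\|_z^2=\sum_i u_i^2/z_i$ for $u\in R^n$.
- $(x(\alpha),y(\alpha),s(\alpha))=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$ and $\mu_g(\alpha)=x(\alpha)^Ts(\alpha)/n$.
- $L=\log((x^0)^Ts^0/\epsilon)$, where $(x^0,y^0,s^0)$ is the starting point and $0<\epsilon<(x^0)^Ts^0$.

## 2 Algorithmic Scheme

The iterates are kept in the neighborhood

$$\mathcal N_\infty^-(\gamma)=\{(x,y,s)\in\mathcal F:\ x_is_i\ge\gamma\mu_g\ \text{ for all } i\}.$$

A point of this set either has $x,s>0$, or has zero gap and is optimal. In [4] the optimal points are left out. We include them only so that the set is closed and the extrema in the algorithms are attained.

Fix an iterate $(x,y,s)\in\mathcal N_\infty^-(\gamma)$ with $\mu_g>0$. Dividing $x$, $b$ and $\mu$ by $\mu_g$ divides the primal directions by $\mu_g$. It does not affect the dual directions, the step sizes, $\kappa$, or membership in the neighborhood. In analyzing one iteration we may therefore assume that

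$$\mu_g=1,\qquad\text{so that}\qquad \sum_i z_i=n\quad\text{and}\quad z_i\ge\gamma .$$

Lemma 5.1 with $h=-z$ gives

$$\sum_i w_i=0,\qquad -\frac n4\le w_i\le\frac{z_i}4.\tag{3}$$

In particular $\kappa\ge0$. Along the corrector direction we have

$$x(\alpha)s(\alpha)=z+\alpha h+\alpha^2\Delta x\Delta s,\qquad \mu_g(\alpha)=1-\alpha+\alpha\mu,\tag{4}$$

where the second identity follows by averaging the first, since $w$ and $\Delta x\Delta s$ both have sum zero.

The next lemma is the Bhatia–Davis inequality [1] for the values $w_i/z_i\in[-\kappa,\frac14]$ with probabilities $z_i/n$.

**Lemma 2.1** *If $\mu_g=1$, then $\|w\|_z^2\le\kappa n/4$.*

**Proof:** Every term of the following sum is nonnegative, and the part linear in $w$ sums to zero by (3):

$$0\le\sum_i\frac{(z_i/4-w_i)(w_i+\kappa z_i)}{z_i}=\frac{\kappa n}4-\|w\|_z^2.\qquad\square$$

Given a target step size $\alpha_t$, the algorithms choose the barrier parameter

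$$\mu_t=\min\{\mu:\ (x(\alpha_t),y(\alpha_t),s(\alpha_t))\in\mathcal N_\infty^-(\gamma)\},\tag{5}$$

where the direction depends affinely on $\mu$ through (2). We now exhibit a feasible point of this problem.

**Lemma 2.2** *Let $0<\gamma\le0.68$, $0\le\theta\le1$ and $0<\alpha\le\gamma^2/n$, and suppose that*

$$\alpha\theta^2\kappa n\le\frac\gamma4+2\gamma(1-\theta).\tag{6}$$

*Then for $\mu=\frac78\mu_g$ we have $(x(\alpha),y(\alpha),s(\alpha))\in\mathcal N_\infty^-(\gamma)$.*

**Proof:** With $\mu_g=1$ we have $h=\frac78e-z-\theta w$. Since $w_i\le z_i/4$, $z_i\ge\gamma$ and $\alpha<\frac12$,

$$z_i+\alpha h_i\ge\Big(1-\alpha-\frac{\alpha\theta}4\Big)\gamma+\frac78\alpha>0.\tag{7}$$

Lemma 5.1 gives $\Delta x_i\Delta s_i\ge-\frac14\|h\|_z^2$, so (4) and (7) yield

$$\frac{x_i(\alpha)s_i(\alpha)-\gamma\mu_g(\alpha)}\alpha\ \ge\ \frac78(1-\gamma)-\frac{\theta\gamma}4-\frac\alpha4\|h\|_z^2.\tag{8}$$

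We bound the last term by $\|u+v\|_z^2\le2\|u\|_z^2+2\|v\|_z^2$, then by Lemma 2.1, and then by $\alpha n\le\gamma^2$ and (6):

$$\begin{aligned}\frac\alpha4\|h\|_z^2&\le\frac\alpha2\sum_i\Big(\frac{49}{64z_i}-\frac74+z_i\Big)+\frac{\alpha\theta^2}2\|w\|_z^2\\ &\le\frac{\alpha n}2\Big(\frac{49}{64\gamma}-\frac34\Big)+\frac{\alpha\theta^2\kappa n}8\\ &\le\frac{49\gamma}{128}-\frac{3\gamma^2}8+\frac\gamma{32}+\frac{(1-\theta)\gamma}4.\end{aligned}$$

On substituting this into (8), $\theta$ cancels, and the right hand side is at least

$$\frac{112-197\gamma+48\gamma^2}{128}.$$

The numerator decreases on $[0,1]$ and equals $0.2352$ at $\gamma=0.68$. Hence $x_i(\alpha)s_i(\alpha)>\gamma\mu_g(\alpha)>0$.

Thus $x_i(\alpha)$ and $s_i(\alpha)$ have the same sign. Both are positive, because $s_ix_i(\alpha)+x_is_i(\alpha)=2z_i+\alpha h_i>0$ by (7). The equality constraints are preserved by (1). $\square$

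The first algorithm of [4] is as follows.

---

**Algorithm 1**

**Input:** $\gamma\in(0,0.68]$, a target step size $\alpha_t$, an accuracy $\epsilon>0$, and $(x^0,y^0,s^0)\in\mathcal N_\infty^-(\gamma)$.

**While** $x^Ts>\epsilon$ **do**

- **Predictor step.** Solve (1) with $h=-xs$, and set $\theta=1$.
- **Corrector step.** Determine $\mu_t$ from (5), and solve (1)–(2) with $\mu=\mu_t$. Find the largest $\alpha_c$ such that $(x(\alpha_c),y(\alpha_c),s(\alpha_c))\in\mathcal N_\infty^-(\gamma)$, and move to this point.

---

**Theorem 2.3** *Let $0<\gamma\le0.68$ and $\alpha_t=\gamma^2/n^2$. From any starting point in $\mathcal N_\infty^-(\gamma)$, Algorithm 1 is well defined and reaches a feasible point with $x^Ts\le\epsilon$ within*

$$\left\lceil\frac{8n^2}{\gamma^2}\,L\right\rceil$$

*iterations.*

**Proof:** By (3) and $z_i\ge\gamma$ we have $\kappa\le n/(4\gamma)$. Hence $\alpha_t\kappa n\le\gamma/4$, which is (6) for $\theta=1$.

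By Lemma 2.2, problem (5) is feasible and $\mu_t\le\frac78\mu_g$. By the definition of $\alpha_c$, we have $\alpha_c\ge\alpha_t$. Both extrema are attained, since the neighborhood is closed and nonnegativity of the gap in (4) bounds $\mu_t$ from below and $\alpha_c$ from above. By (4), each iteration multiplies the gap by

$$1-\alpha_c\Big(1-\frac{\mu_t}{\mu_g}\Big)\le1-\frac{\alpha_t}8\le\exp\Big(-\frac{\alpha_t}8\Big).$$

So $\lceil8L/\alpha_t\rceil$ iterations suffice. $\square$

## 3 A Modified Version of Algorithm 1

The second algorithm of [4] damps the second order term, which permits a target step $n$ times as long.

---

**Algorithm 2**

Proceed as in Algorithm 1, but in the predictor step set

$$\theta=\alpha_a:=\max\{\alpha:\ x+\alpha\Delta x^a\ge0,\ s+\alpha\Delta s^a\ge0\}.$$

---

**Theorem 3.1** *Let $0<\gamma\le0.68$ and $\alpha_t=\gamma^2/n$. From any starting point in $\mathcal N_\infty^-(\gamma)$, Algorithm 2 is well defined and reaches a feasible point with $x^Ts\le\epsilon$ within*

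$$\left\lceil\frac{8n}{\gamma^2}\,L\right\rceil$$

*iterations.*

**Proof:** Every feasible predictor step size $\alpha$ satisfies

$$0\le(x_i+\alpha\Delta x_i^a)(s_i+\alpha\Delta s_i^a)=(1-\alpha)z_i+\alpha^2w_i .$$

Summing over $i$ shows that $\theta=\alpha_a\le1$. Taking $\alpha=\theta$ and dividing by $z_i$ shows that $\theta^2\kappa\le1-\theta$. Hence $\alpha_t\theta^2\kappa n\le\gamma^2(1-\theta)$, and (6) holds. The second paragraph of the proof of Theorem 2.3 now applies unchanged. $\square$

**Remark 3.2** The bounds in [4] are written with $\gamma$ constant and under the usual convention on the initial gap that $L=O(\log\frac n\epsilon)$, as holds for $x^0=s^0=e$. Under that convention, Theorems 2.3 and 3.1 are the $O(n^2\log\frac n\epsilon)$ and $O(n\log\frac n\epsilon)$ bounds of [4, Theorems 2.6 and 3.6].

**Remark 3.3** The iteration count uses only that $\mu_t\le\frac78\mu_g$, that $\alpha_c\ge\alpha_t$, and that the iterates remain in the neighborhood. It therefore also holds if one imposes $\mu\ge0$ or $\alpha_c\le1$, or replaces the two exact searches by any strictly feasible choices with these three properties. The proof of Lemma 2.2 shows that such choices exist.

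## 4 Final Remarks

Both complexity theorems of [4] follow from one variance estimate and one trial value of the barrier parameter. The two algorithms differ only in the bound on $\kappa$, which is $\kappa\le n/(4\gamma)$ for the first and $\theta^2\kappa\le1-\theta$ for the second.

For Algorithm 1 we recover the range of $\gamma$ and the reduction factor $1-\gamma^2/(8n^2)$ of [4]. For Algorithm 2 the range grows from $\gamma<0.62$ to $\gamma\le0.68$, and the factor improves from $1-\gamma^2/(10n)$ to $1-\gamma^2/(8n)$. The local convergence analysis in [4, Section 4] uses step sizes tending to one. It is a separate question and is not treated here.

## 5 Appendix

The following standard fact (compare [5, Chapter 5]) is applied once to the predictor and once to the corrector.

**Lemma 5.1** *Let $x,s>0$, $z=xs$ and $h\in R^n$. The solution of (1) satisfies $\Delta x^T\Delta s=0$ and*

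$$-\frac14\|h\|_z^2\le\Delta x_i\Delta s_i\le\frac{h_i^2}{4z_i}\qquad\text{for all } i.$$

**Proof:** First, $\Delta x^T\Delta s=-(A\Delta x)^T\Delta y=0$. The upper bound is the inequality $4(s_i\Delta x_i)(x_i\Delta s_i)\le(s_i\Delta x_i+x_i\Delta s_i)^2=h_i^2$. Together these give $\Delta x_i\Delta s_i=-\sum_{j\ne i}\Delta x_j\Delta s_j\ge-\frac14\|h\|_z^2$. $\square$
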